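# Aggregation of Polynomial Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection aggregation of nonlinear estimators of a Gaussian mean, when one sample is used both to build the estimators and to combine them. For affine estimators, Dai, Rigollet, Xia and Zhang [DRXZ14] and later Bellec [Bel18] proved sharp oracle inequalities in deviation, with remainders that grow with operator norms. We prove such an inequality for any $M$ estimators that are polynomials of degree at most $d$ in the data. Its remainder is $\pi^2d^2\sigma^2\log(M^2/\delta)$, whatever the dimension and the coefficients. The result extends to rational estimators and, at the cost of a factor $K$, to estimators that are polynomial within each of $K$ folds and arbitrary across folds. A lower bound shows that for each fixed degree the remainder has the optimal order in $K$, $M$ and $\delta$, and that it must grow at least linearly in $d$. The main tool is a dimension-free determinant inequality for polynomial maps of a Gaussian vector, which we derive from Bézout's theorem.

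## 1. Introduction

The Gaussian Mean Model (GMM) consists of one observation $Y\sim\mathcal N(\mu,\sigma^2I_n)$, from which $\mu\in\mathbb R^n$ is to be estimated. The noise level $\sigma>0$ is known. In *model selection aggregation* [Nem00], one is given estimators $\hat\mu_1,\dots,\hat\mu_M$ and looks for an *aggregate* $\hat\mu$ with small excess loss
$$\|\hat\mu-\mu\|^2-\min_{1\le j\le M}\|\hat\mu_j-\mu\|^2 .$$
An upper bound on this difference is a *sharp oracle inequality*. If the $\hat\mu_j$ do not depend on $Y$, then $Q$-aggregation [Rig12, DRZ12] achieves the optimal order $\sigma^2\log(M/\delta)$ with probability $1-\delta$.

When the $\hat\mu_j$ are computed from $Y$, the available results of this strength concern affine estimators $\hat\mu_j=A_jY+b_j$. Bounds in expectation are due to Leung and Barron [LB06] and to Dalalyan and Salmon [DS12]. The main theorem of [DRXZ14] is a bound in deviation. Given positive semidefinite $A_j$ and prior weights $w_j$, it provides an aggregate such that, for each $j$, with probability $1-\delta$,
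$$\|\hat\mu-\mu\|^2\le\|\hat\mu_j-\mu\|^2+4\sigma^2\mathsf{Tr}(A_j)+(16\vee20V)\,\sigma^2\log\frac1{w_j\delta},\tag{1.1}$$
where $V=\max_j\|A_j\|_{\mathsf{op}}$. Bellec [Bel18, Theorem 5.1] removed the trace term and the positivity assumption. His aggregate satisfies, with probability $1-\delta$,
$$\|\hat\mu-\mu\|^2\le\min_j\Big\{\|\hat\mu_j-\mu\|^2+30\phi^2\sigma^2\log\frac1{w_j^2\delta}\Big\},\qquad \phi=1\vee\max_{j,k}\tfrac12\|A_j-A_k\|_{\mathsf{op}}.\tag{1.2}$$
Later work covers ordered linear smoothers [BY20] and convex and linear aggregation [Pen26], again for affine estimators. For nonlinear estimators, Bellec and Zhang [BZ21] analyze selection by Stein's unbiased risk estimate [Ste81] under a Lipschitz assumption. Selection rules cannot attain a sharp inequality with logarithmic remainder [Bel18, Section 3], and a polynomial map of degree two or more is never Lipschitz.

We show that linearity and norm bounds can both be replaced by a bound on the degree. If the $\hat\mu_j$ are polynomials of degree at most $d$ in $Y$, we construct an aggregate $\hat\mu^Q$ such that, with probability $1-\delta$,
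$$\|\hat\mu^Q-\mu\|^2\le\min_j\Big\{\|\hat\mu_j-\mu\|^2+\pi^2d^2\sigma^2\log\frac1{w_j^2\delta}\Big\}.\tag{1.3}$$
The case $d=1$ of our theorem improves both (1.1) and (1.2). The main contribution is the case $d\ge2$, where we know of no earlier sharp oracle inequality with a remainder free of the dimension and of the coefficients.

The aggregate combines the $Q$-aggregation criterion, in the form used in [Bel18], with pairwise comparisons in the spirit of [Bir06]. Its analysis rests on an inequality modeled on the Gaussian change of variables formula [Ram74, ÜZ00]. A polynomial map can have $d^n$ preimages, so that formula does not directly give a dimension-free bound. We instead count solutions of polynomial equations on random spheres. This develops an idea of Kane [Kan11], who bounded Gaussian surface areas by counting roots on random circles. Moment bounds for the Gaussian divergence of polynomial fields appear in [CCLZ26]. Aggregation calls for a different kind of bound, one normalized by the observed value of the field.

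Section 2 defines the aggregate, states (1.3) in a more general form, extends it to rational estimators and gives a lower bound. In Section 3 we let the degree vary with $j$ and apply the results to matrix denoising. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $y_B$ for the restriction of a vector $y$ to $B\subset[n]$. The simplex of probability vectors in $\mathbb R^M$ is $\Lambda_M$, and $\mu_\theta=\sum_k\theta_k\hat\mu_k$ for $\theta\in\Lambda_M$. The degree of a polynomial map is the largest total degree of its coordinates. The Jacobian matrix of a map $D$ is $\nabla D=(\partial D_i/\partial x_l)_{i,l}$, and $\operatorname{adj}(A)$ is the adjugate of $A$. The unit sphere of $\mathbb R^{k+1}$ is $\mathbb S^k$ and its area is $|\mathbb S^k|$. The letter $\pi$ always denotes the number $3.14\ldots$

## 2. Aggregation of polynomial estimators

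We write the GMM as
$$Y=\mu+\xi,\qquad\xi\sim\mathcal N(0,\sigma^2I_n),\tag{2.1}$$
and consider estimators $\hat\mu_j=f_j(Y)$, $j\in[M]$, for known maps $f_j:\mathbb R^n\to\mathbb R^n$. Fix an integer $d\ge1$ and a partition $\mathcal B$ of $[n]$ into $K$ sets, called *folds*.

**Condition 1.** For each $j\in[M]$ and $B\in\mathcal B$, the vector $f_j(y)_B$ is a polynomial map of degree at most $d$ in $y_B$, whose coefficients are arbitrary Borel functions of $y_{[n]\setminus B}$.

The basic case is $K=1$, where the condition says that each $f_j$ is a polynomial map of degree at most $d$. This covers all affine estimators, Volterra filters, polynomial spectral filters of a matrix, and the low-degree estimators studied in [SW22]. For $K\ge2$ the condition also covers cross-fitted estimators. For example, each fold may be predicted from the others by any algorithm, as in [BR19], or smoothed by a matrix that was learned from the others.

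### 2.1. Sharp oracle inequalities using pairwise $Q$-aggregation

Unbiased risk estimation corrects the empirical loss by the trace of the Jacobian. We replace the trace with a function that discounts large eigenvalues. For a real square matrix $A$, let
$$\mathsf T(A)=\frac14\int_{-\pi/2}^{\pi/2}\log\left|\frac{\det(I+e^{i\alpha}A)}{\det(I-e^{i\alpha}A)}\right|d\alpha .\tag{2.2}$$
The integrand has at most finitely many singularities, all logarithmic. Thus $\mathsf T(A)$ is finite, and $\mathsf T(-A)=-\mathsf T(A)$. If all eigenvalues lie in the open unit disc, then
$$\mathsf T(A)=\mathsf{Tr}(A)-\tfrac19\mathsf{Tr}(A^3)+\tfrac1{25}\mathsf{Tr}(A^5)-\cdots.$$
An eigenvalue $z$ outside the disc contributes as $1/z$ would.

Let $J_j^B$ be the Jacobian matrix of $y_B\mapsto f_j(y)_B$ at $y=Y$. Given $\lambda>0$ and a prior $w\in\Lambda_M$ with positive entries, set
$$\mathsf{df}_{kj}=\frac1\tau\sum_{B\in\mathcal B}\mathsf T\big(\tau(J_k^B-J_j^B)\big),\qquad\tau=\frac{\pi K\sigma^2}\lambda,\qquad C_j=\lambda\log\frac1{w_j}.\tag{2.3}$$
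The quantity $\mathsf{df}_{kj}=-\mathsf{df}_{jk}$ plays the role of a difference of degrees of freedom. It need not split into a term in $k$ minus a term in $j$, so we use one criterion for each competitor $j$:
$$Q_j(\theta)=\|Y-\mu_\theta\|^2-\|Y-\hat\mu_j\|^2+\sum_{k=1}^M\theta_k\Big[\tfrac12\|\hat\mu_k-\hat\mu_j\|^2+2\sigma^2\mathsf{df}_{kj}+C_k-C_j\Big].$$
The *pairwise $Q$-aggregate* is
$$\hat\mu^Q=\mu_{\hat\theta},\qquad\hat\theta\in\operatorname*{argmin}_{\theta\in\Lambda_M}\ \max_{j\in[M]}Q_j(\theta).\tag{2.4}$$
This is a convex program. We take its minimizer of least norm, which is a measurable function of $Y$.

**Theorem 1.** *In the GMM (2.1), assume Condition 1 and let $\lambda\ge\pi^2Kd^2\sigma^2$. For every $\mu\in\mathbb R^n$ and $j\in[M]$,*
$$\mathbb E\exp\Big(\frac{\|\hat\mu^Q-\mu\|^2-\|\hat\mu_j-\mu\|^2}\lambda\Big)\le\frac1{w_j}.\tag{2.5}$$
*Consequently, the following hold for every $\delta\in(0,1)$.*

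*(i) For each $j\in[M]$, with probability at least $1-\delta$,*
$$\|\hat\mu^Q-\mu\|^2\le\|\hat\mu_j-\mu\|^2+\lambda\log\frac1{w_j\delta}.$$

*(ii) With probability at least $1-\delta$,*
$$\|\hat\mu^Q-\mu\|^2\le\min_{j\in[M]}\Big\{\|\hat\mu_j-\mu\|^2+\lambda\log\frac1{w_j^2\delta}\Big\}.$$

*(iii) In expectation,*
$$\mathbb E\|\hat\mu^Q-\mu\|^2\le\min_{j\in[M]}\Big\{\mathbb E\|\hat\mu_j-\mu\|^2+\lambda\log\frac1{w_j}\Big\}.$$

For $K=d=1$, part (i) gives (1.1) for arbitrary matrices, without the trace term and with $\pi^2$ in place of $16\vee20V$. The dependence on the size of the matrices, which [DRXZ14] expected to be unavoidable in deviation, therefore disappears. Part (ii) gives (1.2) with $\pi^2$ in place of $30\phi^2$. If $\mathsf T$ is replaced by $\mathsf{Tr}$ in the affine case, the inequalities $Q_j(\theta)\le0$ become the first-order optimality conditions of the criterion in [Bel18].

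The aggregate does not depend on $\delta$. It uses only the values and first derivatives of the $f_j$ at $Y$. Moreover, (ii) compares realized losses, so it remains informative for a polynomial estimator that is usually accurate but has a very large risk.

### 2.2. Sharp oracle inequalities for rational estimators

Many estimators involve a normalization. The next condition allows for one.

**Condition 2.** For each $j\in[M]$ and $B\in\mathcal B$, we have $f_j(y)_B=P(y_B)/q(y_B)$ whenever $q(y_B)\ne0$. Here $P$ is a polynomial map and $q$ is a nonzero scalar polynomial, both of degree at most $d$. They may depend on $j$ and $B$, and their coefficients are Borel functions of $y_{[n]\setminus B}$.

The denominators are almost surely nonzero, so (2.4) is almost surely well defined. The James–Stein estimator $(1-(n-2)\sigma^2/\|Y\|^2)Y$ satisfies Condition 2 with $K=1$ and $d=3$. So do its variants that shrink toward an affine subspace.

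**Theorem 2.** *In the GMM (2.1), assume Condition 2 and let $\lambda\ge16\pi^2Kd^2\sigma^2$. Then (2.5) holds with $44/w_j$ on the right. Statements (i)–(iii) of Theorem 1 hold with $\lambda\log44$ added to their right-hand sides.*

### 2.3. A lower bound

Both the degree and the number of folds have a cost. This is so even for aggregates that leave the convex hull of the $\hat\mu_j$.

**Theorem 3.** *Let $K,d\ge1$, $M\ge2$ and $\delta\in(0,1/8]$. There are a dimension $n$, a partition into $K$ folds and estimators $\hat\mu_1,\dots,\hat\mu_M$ satisfying Condition 1 such that every estimator $\tilde\mu$ obeys*
$$\sup_{\mu\in\mathbb R^n}\mathbb P_\mu\Big(\|\tilde\mu-\mu\|^2>\min_{j\in[M]}\|\hat\mu_j-\mu\|^2+\frac{K(d+1)\sigma^2}{20}\log\frac M\delta\Big)>\delta .$$

Together with Theorem 1(ii) for the uniform prior, this shows that for each fixed $d$ the optimal dimension-free remainder has order $K\sigma^2\log(M/\delta)$. We do not determine its exact growth in the degree, which lies between $d$ and $d^2$.

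## 3. Adaptation to the degree

### 3.1. Estimators of different degrees

Successive iterates of an algorithm typically have increasing degrees. The pairwise form of (2.4) lets us pay only for the degree of the estimator used in the comparison.

Suppose that each $f_j$ satisfies Condition 1 with its own degree $d_j\ge1$, and put $\lambda_j=\pi^2Kd_j^2\sigma^2$ and $c_0=1$. Under Condition 2, put instead $\lambda_j=16\pi^2Kd_j^2\sigma^2$ and $c_0=44$.

**Theorem 4.** *Fix $\delta\in(0,1)$. Define $\hat\mu^Q$ by (2.4), where $\mathsf{df}_{kj}$ is computed with $\lambda=\lambda_k\vee\lambda_j$ and where $C_j=\lambda_j\log(c_0M^2/\delta)$. With probability at least $1-\delta$,*
$$\|\hat\mu^Q-\mu\|^2\le\min_{j\in[M]}\Big\{\|\hat\mu_j-\mu\|^2+2\lambda_j\log\frac{c_0M^2}\delta\Big\}.$$

### 3.2. Matrix denoising

Let $Y$ and $\mu$ be rectangular matrices, so that $\|\cdot\|$ is the Frobenius norm, and take $K=1$. For a polynomial $g$ of degree $r$, the spectral filter $Yg(Y^\top Y)$ has degree at most $2r+1$. The power method started at a fixed $v_0\ne0$ gives the rank-one estimators
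$$\frac{Yv_jv_j^\top}{\|v_j\|^2},\qquad v_j=(Y^\top Y)^jv_0,\tag{3.1}$$
which satisfy Condition 2 with degree $4j+1$. Theorem 4 applies directly to both families.

**Corollary 1.** *Let $\hat\mu_j=Yg_j(Y^\top Y)$ for arbitrary polynomials $g_j$ of degrees $r_j$. With probability at least $1-\delta$,*
$$\|\hat\mu^Q-\mu\|^2\le\min_{j\in[M]}\Big\{\|\hat\mu_j-\mu\|^2+2\pi^2(2r_j+1)^2\sigma^2\log\frac{M^2}\delta\Big\}.$$
*For the estimators (3.1), the same holds with remainder $32\pi^2(4j+1)^2\sigma^2\log(44M^2/\delta)$.*

The aggregate thus competes with every stopping rule for the power method, including rules that know $\mu$. The remainder involves neither the size of the matrix nor a spectral gap.

## Appendix A. Proofs of the main theorems

The upper bounds follow from two lemmas about the random variables
$$\Delta_{kj}=2\langle\xi,\hat\mu_k-\hat\mu_j\rangle-2\sigma^2\mathsf{df}_{kj}-\tfrac12\|\hat\mu_k-\hat\mu_j\|^2 .$$
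The first lemma uses the determinant inequality of Appendix B.

**Lemma A.1.** *For all $j,k\in[M]$, we have $\mathbb E\,e^{\Delta_{kj}/\lambda}\le c_0$, where $c_0=1$ under the assumptions of Theorem 1 and $c_0=44$ under those of Theorem 2.*

*Proof.* For a real square matrix $A$, let
$$U(A)=\frac1\pi\int_{-\pi/2}^{\pi/2}\log|\det(I-e^{i\alpha}A)|\,d\alpha .$$
Jensen's formula gives $\int_0^{2\pi}\log|1-e^{i\alpha}z|\,d\alpha=2\pi\log(1\vee|z|)\ge0$ for every $z\in\mathbb C$. Summing over the eigenvalues of $A$ yields $U(A)+U(-A)\ge0$. Therefore
$$U(A)\ge\tfrac12\big(U(A)-U(-A)\big)=-\tfrac2\pi\mathsf T(A).$$
The mean of $\cos\alpha$ over $[-\pi/2,\pi/2]$ is $2/\pi$. By convexity of the exponential, it follows that for every real $s$,
$$\exp\Big(\frac2\pi\big(s-\mathsf T(A)\big)\Big)\le\frac1\pi\int_{-\pi/2}^{\pi/2}e^{s\cos\alpha}\,|\det(I-e^{i\alpha}A)|\,d\alpha.\tag{A.1}$$

Each of the three terms of $\Delta_{kj}$ is a sum over folds, and we write $\Delta_{kj}=\sum_B\Delta^B$ accordingly. Fix $B$ and condition on $Y_{[n]\setminus B}$. The vector $Z=\xi_B/\sigma$ is standard Gaussian. Regard $D=(\tau/\sigma)(\hat\mu_k-\hat\mu_j)_B$ as a function of $Z$. Then $\nabla D(Z)=\tau(J_k^B-J_j^B)$, and the choice of $\tau$ gives
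$$\frac{K\Delta^B}\lambda=\frac2\pi\Big(\langle Z,D(Z)\rangle-\mathsf T(\nabla D(Z))\Big)-\frac{\lambda}{2\pi^2K\sigma^2}\|D(Z)\|^2 .$$

In the setting of Theorem 1, $D$ is a polynomial map of degree at most $d$, and $\lambda/(\pi^2K\sigma^2)\ge d^2$. Apply (A.1), Tonelli's theorem and Proposition B.1(i) with $t=e^{i\alpha}$. The conditional expectation of $e^{K\Delta^B/\lambda}$ is then at most $1$.

In the setting of Theorem 2, $D$ has a numerator and a scalar denominator of degree at most $2d$, and $\lambda/(\pi^2K\sigma^2)\ge4(2d)^2$. Proposition B.1(ii), with $2d$ in place of $d$, gives the bound $44$.

In both cases, we conclude from $e^{\Delta_{kj}/\lambda}\le K^{-1}\sum_Be^{K\Delta^B/\lambda}$. ∎

**Lemma A.2.** *For any antisymmetric array $(\mathsf{df}_{kj})$ and any real numbers $C_1,\dots,C_M$, the aggregate (2.4) satisfies, for all $j\in[M]$,*
$$\|\hat\mu^Q-\mu\|^2-\|\hat\mu_j-\mu\|^2\le\max_{k\in[M]}\{\Delta_{kj}-C_k+C_j\}.$$

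*Proof.* For $\rho\in\Lambda_M$, the bias-variance decomposition reads
$$\sum_j\rho_j\|Y-\hat\mu_j\|^2=\|Y-\mu_\rho\|^2+\frac12\sum_{j,k}\rho_j\rho_k\|\hat\mu_k-\hat\mu_j\|^2 .$$
With antisymmetry, this gives $\sum_j\rho_jQ_j(\rho)=0$. The function $\sum_j\rho_jQ_j(\theta)$ is continuous, convex in $\theta$ and linear in $\rho$. By the minimax theorem,
$$\max_jQ_j(\hat\theta)=\max_{\rho\in\Lambda_M}\min_{\theta\in\Lambda_M}\sum_j\rho_jQ_j(\theta)\le0 .$$
Substituting $Y=\mu+\xi$ in the definition of $Q_j$ shows that
$$\|\mu_\theta-\mu\|^2-\|\hat\mu_j-\mu\|^2=Q_j(\theta)+\sum_k\theta_k(\Delta_{kj}-C_k+C_j).$$
Take $\theta=\hat\theta$ and bound the average by the maximum. ∎

### A.1. Proof of Theorems 1 and 2

Let $R_j=\|\hat\mu^Q-\mu\|^2-\|\hat\mu_j-\mu\|^2$. Lemmas A.2 and A.1 give
$$\mathbb E\big[w_je^{R_j/\lambda}\big]\le\sum_kw_k\,\mathbb E\,e^{\Delta_{kj}/\lambda}\le c_0 .$$
This is (2.5) and its analogue in Theorem 2. Statement (i) follows from Markov's inequality. For (ii), apply (i) at level $w_j\delta$ and take a union bound over $j$. For (iii), take expectations in $x\le e^x-1$ with $x=R_j/\lambda+\log(w_j/c_0)$. ∎

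### A.2. Proof of Theorem 3

By scaling, we may take $\sigma=1$. We construct $M$ priors that are hard to distinguish and whose posterior means are close to well separated polynomials.

*The priors.* Put $m=K(d+1)$ and $s=\frac19\log(M/\delta)$. Let $N$ be a large integer and $n=MNm$. Split $[n]$ into $MN$ *cells* of size $m$, and split the cells into groups $\mathcal G_1,\dots,\mathcal G_M$ of $N$ cells each. Choose the folds so that every cell has $d+1$ coordinates in every fold.

Let $c=\sqrt{2/\pi}$, define $a>0$ by $N(ca)^{2m}=s$, and put $v=a/\sqrt{1+a^2}$. All limits below are taken as $N\to\infty$. Note that $a^2\log n\to0$.

Let $\mathbb P_0$ be the joint law of $(\mu,Y)$ under the prior $\mathcal N(0,a^2I_n)$. Then $X=Y/\sqrt{1+a^2}$ is standard Gaussian. Given $Y$, the coordinates $\mu_i$ are independent with laws $\mathcal N(v^2Y_i,v^2)$. With $\Phi$ the standard normal distribution function, we get
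$$\psi_i:=\mathbb E_0[\operatorname{sign}\mu_i\mid Y]=2\Phi(aX_i)-1,\qquad\mathbb E_0[(\mu_i-v^2Y_i)\operatorname{sign}\mu_i\mid Y]=cv\,e^{-a^2X_i^2/2}.$$

For $j\in[M]$, let $\mathbb P_j$ have density $\prod_{I\in\mathcal G_j}\big(1+\prod_{i\in I}\operatorname{sign}\mu_i\big)$ with respect to $\mathbb P_0$. This changes only the prior. The likelihood ratio of $Y$ is
$$L_j=\prod_{I\in\mathcal G_j}\Big(1+\prod_{i\in I}\psi_i\Big).$$
Under $\mathbb P_0$, the $L_j$ are independent and identically distributed. The $\psi_i$ are independent and centered, with $|\psi_i|\le ca|X_i|$. Hence
$$\mathbb E_0L_j^2\le\big(1+(ca)^{2m}\big)^N\le e^s.\tag{A.2}$$
Averaging over signs shows that each of the vectors $(|X_i|)_{i\le n}$ and $(|\mu_i|)_{i\le n}$ has the same law under $\mathbb P_j$ as under $\mathbb P_0$.

*The estimators.* For $i\in I\in\mathcal G_j$, define
$$g_{j,i}=\frac{cv\,e^{-a^2X_i^2/2}\prod_{l\in I\setminus\{i\}}\psi_l}{1+\prod_{l\in I}\psi_l},\qquad h_{j,i}=(ca)^m\prod_{l\in I\setminus\{i\}}X_l,$$
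and let $g_{j,i}=h_{j,i}=0$ for all other $i$. Bayes' formula gives $\mathbb E_j[\mu\mid Y]=v^2Y+g_j$. We take
$$\hat\mu_j=v^2Y+h_j .$$
Exactly $d$ factors of $h_{j,i}$ belong to the fold of $i$, so Condition 1 holds.

By the law of large numbers, $\|h_k\|^2\to ms$ in $\mathbb P_j$-probability for all $j,k$. The $h_k$ have disjoint supports, so
$$\|\hat\mu_k-\hat\mu_j\|^2\to2ms\quad\text{in $\mathbb P_j$-probability, for }k\ne j.\tag{A.3}$$
Also $v/a\to1$, and $a\max_i|X_i|\to0$ in probability. Thus $g_{j,i}/h_{j,i}\to1$ in probability, uniformly over the coordinates in the cells of $\mathcal G_j$. It follows that $\|g_j-h_j\|\to0$ in $\mathbb P_j$-probability.

*Reduction to testing.* Given an estimator $\tilde\mu$, write $\tilde\mu-\hat\mu_j=ru$, where $r\ge0$ and the unit vector $u$ are functions of $Y$. Then
$$\|\tilde\mu-\mu\|^2-\|\hat\mu_j-\mu\|^2=r^2-2r\langle u,\mu-\hat\mu_j\rangle.\tag{A.4}$$
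Under $\mathbb P_j$, the cells of $\mu$ are independent given $Y$. Therefore
$$\operatorname{Var}_j\big(\langle u,\mu\rangle\mid Y\big)\le\sum_I\|u_I\|^2\,\mathbb E_j\big[\|\mu_I\|^2\mid Y\big]\le m\,\mathbb E_j\big[\max_i\mu_i^2\mid Y\big].$$
The last quantity has expectation $O(a^2\log n)=o(1)$. Since $\mathbb E_j[\mu\mid Y]-\hat\mu_j=g_j-h_j$, we conclude that $\langle u,\mu-\hat\mu_j\rangle\to0$ in $\mathbb P_j$-probability, uniformly over $\tilde\mu$.

Let $\hat\jmath$ be the index of an estimator $\hat\mu_k$ nearest to $\tilde\mu$. On $\{\hat\jmath\ne j\}$, we have $r\ge\frac12\min_{k\ne j}\|\hat\mu_k-\hat\mu_j\|$, and this lower bound tends to $\sqrt{ms/2}$ by (A.3). Since $ms/2=\frac m{18}\log(M/\delta)$, (A.4) yields
$$\mathbb P_j\Big(\|\tilde\mu-\mu\|^2-\|\hat\mu_j-\mu\|^2>\frac m{20}\log\frac M\delta\Big)\ge\mathbb P_j(\hat\jmath\ne j)-o(1),\tag{A.5}$$
uniformly over $\tilde\mu$.

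*The testing error.* Let $p^*=\max_j\mathbb P_j(\hat\jmath\ne j)$. By (A.2),
$$M(1-p^*)\le\mathbb E_0\max_jL_j\le\sqrt{Me^s}.$$
Hölder's inequality gives $\mathbb E_0\sqrt{L_1}\ge(\mathbb E_0L_1^2)^{-1/2}$. With Cauchy–Schwarz and independence, we also get
$$2p^*\ge\mathbb E_0\min(L_1,L_2)\ge\tfrac12\big(\mathbb E_0\sqrt{L_1L_2}\big)^2\ge\tfrac12e^{-2s}.$$

As $9s=\log M+\log(1/\delta)$, either $2s\le\log M$ or $7s\le\log(1/\delta)$. In the first case $p^*\ge1-2^{-1/4}$, and in the second $p^*\ge\delta^{2/7}/4$. For $\delta\le1/8$, both bounds are at least $1.1\,\delta$.

Choose $N$ so that the $o(1)$ term in (A.5) is below $0.1\,\delta$. Each $\mathbb P_j$ is an average over $\mu$ of the laws $\mathbb P_\mu$, so the theorem follows. ∎

### A.3. Proof of Theorem 4

Apply Lemma A.1 to each pair $(k,j)$, with degree $d_k\vee d_j$ and $\lambda=\lambda_k\vee\lambda_j$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all pairs satisfy
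$$\Delta_{kj}\le(\lambda_k\vee\lambda_j)\log(c_0M^2/\delta)\le C_k+C_j .$$
The array $(\mathsf{df}_{kj})$ is still antisymmetric. On this event, Lemma A.2 bounds the excess loss over $\hat\mu_j$ by $2C_j$ for every $j$. ∎

## Appendix B. A determinant inequality for polynomial maps

Let $Z\sim\mathcal N(0,I_p)$ and $d\ge1$. For $D:\mathbb R^p\to\mathbb R^p$, $t\in\mathbb C$ and $\kappa\ge1$, define
$$\mathcal I_\kappa(D,t)=\mathbb E\Big[\,|\det(I-t\nabla D(Z))|\,\exp\Big(\operatorname{Re}(t)\langle Z,D(Z)\rangle-\frac{\kappa d^2|t|^2}2\|D(Z)\|^2\Big)\Big].$$

**Proposition B.1.** *The following hold in every dimension $p$ and for every $t\in\mathbb C$.*

*(i) If $D$ is a polynomial map of degree at most $d$, then $\mathcal I_1(D,t)\le1$.*

*(ii) If $D=P/q$, where the polynomial map $P$ and the scalar polynomial $q\not\equiv0$ have degree at most $d$, then $\mathcal I_4(D,t)\le44$.*

We first prove a version in which the Jacobian is projected orthogonally to the field. We then remove the projection, and finally reduce the constant to $1$ by taking tensor powers.

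### B.1. Counting solutions on random spheres

Let $P:\mathbb R^p\to\mathbb R^p$ be a nonzero polynomial map of degree at most $d$, so that $P(Z)\ne0$ almost surely. At a point $x$ with $P(x)\neq0$, put
$$u=\frac{P(x)}{\|P(x)\|},\qquad\Pi=I-uu^\top,\qquad A=\frac{\Pi\,\nabla P(x)\,\Pi}{\|P(x)\|},\qquad s=\langle x,u\rangle,$$
and define the entire function $F_x(z)=e^{zs}\det(I-zA)$.

**Lemma B.2.** *For every $\rho\in(0,1)$,*
$$\mathbb E\,\sup_{z\in\mathbb C}\ |F_Z(z)|\exp\Big(-\frac{d^2|z|^2}{2\rho^2}\Big)\le\frac1{(1-\rho)^2}.$$

*Proof.* Write $F_x(z)=\sum_{k\ge0}c_k(x)z^k/k!$. Let $\gamma_k=2^{k/2}\Gamma(\frac{k+1}2)/\sqrt\pi$ be the $k$th absolute moment of $\mathcal N(0,1)$. The first two steps show that
$$\mathbb E|c_k(Z)|\le(k+1)\,d^k\,\gamma_k.\tag{B.1}$$
This is trivial for $k=0$, so fix $k\ge1$.

*Step 1: the coefficients are expected determinants.* Let $H$ be a $p\times k$ matrix of independent standard Gaussians. We claim that
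$$c_k(x)=\mathbb E\det(sI_k-H^\top AH).\tag{B.2}$$
Let $e_r(A)$ be the sum of the principal $r\times r$ minors of $A$, with $e_0=1$ and $e_r=0$ for $r>p$. By the Cauchy–Binet formula, the principal minor of $H^\top AH$ indexed by a set $S$ of size $r$ is
$$\sum_{|I|=|I'|=r}\det H_{I,S}\,\det A_{I,I'}\,\det H_{I',S}.$$
Terms with $I\ne I'$ have mean zero, as one sees by changing the sign of a row of $H$ indexed by $I\setminus I'$. Moreover $\mathbb E(\det H_{I,S})^2=r!$. So the minor has mean $r!\,e_r(A)$, and the right-hand side of (B.2) equals
$$\sum_{r=0}^k(-1)^r\binom kr r!\,e_r(A)\,s^{k-r}.$$
This is $c_k(x)$, because $\det(I-zA)=\sum_r(-z)^re_r(A)$.

*Step 2: a count of solutions.* This step is a computation of Kac–Rice type (see [AW09]), which we carry out directly. Let $G$ be a $p\times(k+1)$ matrix of independent standard Gaussians, and define
$$\Psi:\mathbb S^k\times\mathbb R\to\mathbb R^{k+1},\qquad\Psi(\omega,\ell)=G^\top P(G\omega)-\ell\omega .$$
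Let $\varphi_\varepsilon$ be the density of $\mathcal N(0,\varepsilon^2I_{k+1})$. For every $G$, Lemma C.1 gives
$$\int_{\mathbb S^k}\int_{\mathbb R}|\operatorname{Jac}\Psi|\,\varphi_\varepsilon(\Psi)\,d\ell\,d\omega\le2(k+1)d^k.\tag{B.3}$$

Fix $\omega$, and let the columns of $E$ be an orthonormal basis of $\omega^\perp$. Then $Z=G\omega$ and $H=GE$ are independent and have independent standard Gaussian entries. In the orthonormal basis $(E,\omega)$, the vector $\Psi(\omega,\ell)$ and the differential of $\Psi$ are
$$\begin{pmatrix}H^\top P\\ \langle Z,P\rangle-\ell\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}H^\top\nabla P\,H-\ell I_k&0\\ Z^\top\nabla P\,H&-1\end{pmatrix}.$$
Here and in the rest of this step, $P,\nabla P,u,\Pi,A$ and $s$ are evaluated at $Z$. Taking expectations in (B.3), we obtain
$$|\mathbb S^k|\;\mathbb E\int_{\mathbb R}\big|\det(H^\top\nabla P\,H-\ell I_k)\big|\,\varphi_\varepsilon\big(H^\top P,\langle Z,P\rangle-\ell\big)\,d\ell\le2(k+1)d^k.\tag{B.4}$$

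Decompose $H=\Pi H+ug^\top$ with $g=H^\top u$. Given $Z$, the vector $g$ is $\mathcal N(0,I_k)$ and independent of $\Pi H$, and $H^\top P=\|P\|g$. Fix $Z$ and $\Pi H$. In the integral over $(g,\ell)$, substitute $g=\varepsilon g'/\|P\|$ and $\ell=\langle Z,P\rangle-\varepsilon\ell'$. The determinant is a polynomial in $(\varepsilon g',\varepsilon\ell')$, so dominated convergence applies. As $\varepsilon\to0$, the integral tends to
$$\frac{\big|\det\big(H^\top\Pi\,\nabla P\,\Pi H-\langle Z,P\rangle I_k\big)\big|}{(2\pi)^{k/2}\|P\|^k}=\frac{|\det(H^\top AH-sI_k)|}{(2\pi)^{k/2}}.$$
Apply Fatou's lemma in (B.4) and use $|\mathbb S^k|=2\pi^{(k+1)/2}/\Gamma(\frac{k+1}2)$. This gives
$$\mathbb E|\det(sI_k-H^\top AH)|\le\frac{2(2\pi)^{k/2}}{|\mathbb S^k|}(k+1)d^k=(k+1)d^k\gamma_k .$$
With (B.2) and Jensen's inequality, (B.1) follows.

*Step 3: summation.* We have $\gamma_k\le\sqrt{k!}$, by induction from $\gamma_0=1$, $\gamma_1<1$ and $\gamma_{k+2}=(k+1)\gamma_k$. Also $b^ke^{-b^2/2}\le\sqrt{k!}$ for $b\ge0$, since $b^{2k}/k!\le e^{b^2}$. Taking $b=d|z|/\rho$, we bound the expectation in the lemma by
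$$\sum_{k\ge0}\frac{\mathbb E|c_k(Z)|}{k!}\Big(\frac\rho d\Big)^k\sqrt{k!}\le\sum_{k\ge0}(k+1)\rho^k=\frac1{(1-\rho)^2}.\qquad∎$$

### B.2. Proof of Proposition B.1

Let $D=P/q$ be as in (ii). If $t=0$ or $P\equiv0$, then $\mathcal I_\kappa(D,t)=1$, so we exclude these cases. Since $\mathcal I_\kappa(D,t)=\mathcal I_\kappa(cD,t/c)$ for $c>0$, we may assume $|t|=1/d$.

For $a\ge0$, add one coordinate and define on $\mathbb R^{p+1}$
$$\tilde D(x,x_0)=(D(x),a),\qquad\tilde P=q\tilde D=(P,aq).$$
Then $\tilde P$ is a nonzero polynomial map of degree at most $d$. We apply Lemma B.2 to $\tilde P$ and evaluate $F$ at the random point $z=t\|\tilde P\|/q$. Since $\Pi\tilde D=0$, the product rule gives $\Pi\nabla\tilde P=q\,\Pi\nabla\tilde D$. Hence, almost surely,
$$zu=t\tilde D,\qquad zA=t\,\Pi\,\nabla\tilde D\,\Pi,\qquad d^2|z|^2=\|D\|^2+a^2 .$$

Every complex matrix $S$ satisfies $\det(I-\Pi S\Pi)=u^\top\operatorname{adj}(I-S)\,u$. Indeed, in an orthonormal basis starting with $u$, both sides are the $(1,1)$ cofactor of $I-S$. Put
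$$W=\det(I-t\nabla D),\qquad R=D^\top\operatorname{adj}(I-t\nabla D)\,D .$$
Neither depends on $a$. The matrix $I-t\nabla\tilde D$ is block diagonal with blocks $I-t\nabla D$ and $1$, so
$$\det(I-zA)=\frac{R+a^2W}{\|D\|^2+a^2}.$$

The added Gaussian coordinate $Z_0$ enters $|F(z)|$ only through the factor $e^{\operatorname{Re}(t)aZ_0}$. This factor is independent of $Z$ and has mean at least $1$. Lemma B.2 therefore gives
$$\mathbb E\Big[\frac{|R+a^2W|}{\|D\|^2+a^2}\exp\Big(\operatorname{Re}(t)\langle Z,D\rangle-\frac{\|D\|^2}{2\rho^2}\Big)\Big]\le\frac{e^{a^2/(2\rho^2)}}{(1-\rho)^2}.\tag{B.5}$$

For $a>0$, the triangle inequality yields
$$|W|\,e^{-\|D\|^2/a^2}\le\frac{a^2|W|}{\|D\|^2+a^2}\le\frac{|R|}{\|D\|^2}+\frac{|R+a^2W|}{\|D\|^2+a^2}.$$
Use (B.5) once with this $a$ and once with $a=0$. We find that
$$\mathcal I_\kappa(D,t)\le\frac{1+e^{a^2/(2\rho^2)}}{(1-\rho)^2}\qquad\text{for }\kappa=\frac1{\rho^2}+\frac2{a^2}.\tag{B.6}$$
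The choice $\rho^2=1/2$, $a=1$ gives $\kappa=4$ and the bound $(1+e)/(1-2^{-1/2})^2<44$. This proves (ii).

For (i), note that every $\kappa>1$ arises in (B.6) from some pair $(\rho,a)$. Thus $\mathcal I_\kappa(D,t)\le C_\kappa$, where $C_\kappa$ is finite and depends only on $\kappa$. If $D$ is a polynomial map of degree at most $d$, then so is
$$D^{\oplus N}(x_1,\dots,x_N)=(D(x_1),\dots,D(x_N))$$
on $\mathbb R^{Np}$. Its Jacobian is block diagonal, so by independence
$$\mathcal I_\kappa(D,t)^N=\mathcal I_\kappa(D^{\oplus N},t)\le C_\kappa .$$
Letting $N\to\infty$ gives $\mathcal I_\kappa(D,t)\le1$. Monotone convergence as $\kappa\downarrow1$ proves (i). ∎

## Appendix C. A technical lemma

We use the following case of the multihomogeneous Bézout theorem [MS87]. Consider $r+1$ polynomial equations in $(\omega,\ell)\in\mathbb C^r\times\mathbb C$. Suppose that the $i$th has degree at most $a_i$ in $\omega$ and at most $b_i$ in $\ell$. Then the number of isolated solutions is at most the coefficient of $x^ry$ in $\prod_i(a_ix+b_iy)$.

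**Lemma C.1.** *Let $k,d\ge1$, and let $V:\mathbb R^{k+1}\to\mathbb R^{k+1}$ be a polynomial map of degree at most $d$. Define $\Psi(\omega,\ell)=V(\omega)-\ell\omega$ on $\mathbb S^k\times\mathbb R$, with Jacobian determinant $\operatorname{Jac}\Psi$. For every probability density $\varphi$ on $\mathbb R^{k+1}$,*
$$\int_{\mathbb S^k}\int_{\mathbb R}|\operatorname{Jac}\Psi|\,\varphi(\Psi)\,d\ell\,d\omega\le2(k+1)d^k .$$

*Proof.* By the area formula, the left-hand side equals $\int\varphi(\eta)N(\eta)\,d\eta$. Here $N(\eta)$ counts the preimages of $\eta$ at which $\operatorname{Jac}\Psi\ne0$. Each such preimage solves
$$V(\omega)-\ell\omega=\eta,\qquad\omega^\top\omega=1 .$$

The Jacobian matrix of this system is invertible at such a point. Indeed, a real vector in its kernel is tangent to $\mathbb S^k\times\mathbb R$ by the last equation. It is then annihilated by the differential of $\Psi$, so it is zero. The solution is therefore isolated in $\mathbb C^{k+2}$.

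The first $k+1$ equations have degrees at most $(d,1)$ in $(\omega,\ell)$, and the last has degrees $(2,0)$. Hence $N(\eta)$ is at most the coefficient of $x^{k+1}y$ in $2x(dx+y)^{k+1}$, which is $2(k+1)d^k$. ∎
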